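# Active Constraints Square the Condition Number in Online Distributed Strongly Pseudoconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the limits of online distributed optimization when the sum of smooth local costs is $\mu$-strongly pseudoconvex with a $\mu$-strongly pseudomonotone gradient, and each agent observes values and derivatives only at its own decision. Let $n\ge2$ agents communicate over a $B$-strongly connected graph sequence. Let $R$ bound the diameter of the constraint set, $\Theta$ the path length of the minimizers, and $\kappa$ the condition number. For large $\kappa$, long horizons, and a dimension polynomial in $n$, $B$, and $\kappa$, we show that every algorithm, randomized or not, has worst-case tracking error $\Omega(nB\kappa^2(R+\Theta))$ and dynamic regret $\Omega(\mu RnB\kappa^2(R+\Theta))$. An algorithm that knows the problem constants and relays gradients attains the first bound up to an absolute constant, and the second up to a factor $O(\ln^7\kappa)$. In the tracking error, $\kappa^2$ improves to $\kappa$ if the sum is strongly convex or if its gradient vanishes at the minimizer.**

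***Index Terms*—Condition number, dynamic regret, lower bounds, online distributed optimization, pseudoconvexity.**

## I. Introduction

In online distributed optimization, a network of agents follows the minimizer of a sum of local costs that are disclosed only after decisions are made. Performance is usually measured by the dynamic regret, which is bounded in terms of the horizon $T$ and the path length $\Theta_T$ of the minimizers.

Most results concern convex costs. In [2], distributed mirror descent is analyzed. In [3], a single agent with smooth strongly convex costs is shown to have regret $O(1+\Theta_T)$. In [4], the same order is obtained for smooth convex costs whose gradients vanish at the minimizers. Distributed algorithms for smooth strongly convex costs are given in [5] and [6].

Less is known without convexity. In [7], normalized gradient steps are applied to a class of weakly pseudoconvex costs. Lu, Jing, and Wang [1] consider the constrained distributed problem in which only the sum of the costs is strongly pseudoconvex. They bound the accumulated distance to the minimizers, or *tracking error*, by $O(T^{3/4}\sqrt{(1+\Theta_T)\ln T})$, and multiply by a Lipschitz constant to bound the regret. They identify the loss of the convex gradient inequality as the main obstacle, and they leave lower bounds open.

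In this paper, we determine what the loss of convexity costs. The known rates of projected gradient steps for strongly pseudomonotone maps involve the square of the condition number $\kappa$ [8], as do the rates in [9] for strongly quasiconvex functions. Strongly convex costs need only the first power. The square is known to be necessary under a restricted secant inequality and an error bound [10], but that class is not confined to pseudoconvex functions. Our results, for feedback at the decisions only, are as follows.

1. In high dimension, the square is necessary in the problem of [1], and it is multiplied by the network delay $nB$. This holds even if the minimizer never moves and messages are unrestricted (Theorem 1).
2. When gradients may be relayed, the lower bound is attained for the tracking error. For the regret over long horizons, it is attained up to $O(\ln^7\kappa)$ (Theorem 2). The proof rests on a substitute for the convex gradient inequality (Lemma 1).
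3. The square in the tracking error needs both nonconvexity and an active constraint (Proposition 1).

To our knowledge, no lower bound of order $\kappa^2$ was known for smooth pseudoconvex costs.

Several ingredients have earlier sources. Disclosing one coordinate at a time goes back to [11]. Placing information at the two ends of a path is standard in distributed lower bounds [12], [13]. Our algorithm handles delay by interleaving, as in [14]. Its step rule is related to the distance-over-gradients rule [15], and it adds the iterates of several learners [16] that restart on dyadic intervals [17].

Section II collects preliminaries, and Section III states the problem and the algorithm. Section IV contains the main results. Section V gives a fractional programming example, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $\Pi$ is the projection onto the constraint set $X$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

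## II. Preliminaries

### A. Pseudoconvex Analysis

*Definition 1:* A differentiable function $f$ is *$\mu$-strongly pseudoconvex* on a convex set $X$ if, for all $x,y\in X$,
$$\langle\nabla f(x),y-x\rangle\ge0\ \Longrightarrow\ f(y)-f(x)\ge\tfrac\mu2\|y-x\|^2 .$$
Its gradient is *$\mu$-strongly pseudomonotone* on $X$ if the same premise implies $\langle\nabla f(y),y-x\rangle\ge\mu\|y-x\|^2$.

Suppose that both properties hold. Then $w$ minimizes $f$ on $X$ exactly when $\langle\nabla f(w),x-w\rangle\ge0$ for all $x\in X$. In that case, for all $x\in X$,
$$f(x)-f(w)\ge\tfrac\mu2\|x-w\|^2,\qquad \langle\nabla f(x),x-w\rangle\ge\mu\|x-w\|^2. \tag{1}$$

### B. Basic Graph Theory

Let $\mathcal G(t)$, $t\ge0$, be directed graphs on $\mathcal V=\{1,\dots,n\}$.

*Assumption 1:* The sequence is $B$-strongly connected: for each $j\ge0$, the union of $\mathcal G(jB),\dots,\mathcal G((j+1)B-1)$ is strongly connected.

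Any $nB$ consecutive rounds contain $n-1$ of these windows. If all agents forward a message, it gains a new holder in each window until everyone has it. It therefore reaches all agents within $nB$ rounds.

## III. Problem Formulation

### A. Online Distributed Optimization

In round $t=0,\dots,T$, agent $i$ chooses $x_i(t)\in X$ and observes the value and derivatives of its cost $f_i^t$ at $x_i(t)$. It then sends arbitrary messages to its out-neighbors in $\mathcal G(t)$. An *algorithm* is any rule of this kind, possibly with shared randomness. The algorithm of [1] is an example.

Let $f^t=\sum_if_i^t$, and let $x^*(t)$ minimize $f^t$ on $X$. Define
$$\mathcal R_i^d(T)=\sum_{t=0}^T\big(f^t(x_i(t))-f^t(x^*(t))\big),\qquad \mathcal E_i(T)=\sum_{t=0}^T\|x_i(t)-x^*(t)\|,$$
and $\Theta_T=\sum_{t<T}\|x^*(t+1)-x^*(t)\|$.

*Assumption 2:* $X\subset\mathbb R^m$ is compact and convex, with nonempty interior and diameter at most $R$.

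*Assumption 3:* Each $f_i^t$ is twice continuously differentiable near $X$. On $X$, $\|\nabla^2f_i^t\|\le L/n$ and $\|\nabla f_i^t\|\le LR/n$.

*Assumption 4:* Each $f^t$ has both properties in Definition 1.

The *condition number* is $\kappa=L/\mu$. In terms of the gradient and Hessian bounds $\delta$ and $\sigma$ of [1], one can take $L=n\max\{\sigma,\delta/R\}$. In [1], the first property in Definition 1 is assumed and the second is used in the proofs. We require both.

### B. An Online Distributed Algorithm With Dyadic Restarts

We first describe a learner that observes $g_t=\nabla f^t(x_t)$ at its decision $x_t$. Let $\kappa\ge2$. Replacing $f^t(x)$ by $f^t(Rx)/(LR^2)$, we normalize to
$$R=L=1,\qquad \mu=1/\kappa,\qquad\|g_t\|\le1. \tag{2}$$

Let $M=2^{J-1}$ be the power of two with $32\kappa^2\le M<64\kappa^2$. The learner works in epochs of at most $M$ rounds, and rounds are numbered from $0$ within each epoch. A *block* is an integer interval $[j2^l,(j+1)2^l)$ with $0\le l<J$. Write $t_l=2^l\lfloor t/2^l\rfloor$. For the vectors $e_t$ and numbers $\nu_t$ defined below, write
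$$S[i,j)=\sum_{i\le t<j}e_t,\qquad \nu(i,j]=\sum_{i<t\le j}\nu_t .$$

An epoch starts from a point $c_0\in X$. In round $t$, the learner computes
$$c_t=c_0-\tfrac12S[0,t),\qquad z_t=c_t-\frac1{2J}\sum_{l=0}^{J-1}S[t_l,t), \tag{3}$$
and plays $x_t=\Pi(z_t)$. After observing $g_t$, it sets
$$\nu_t=\frac1{\max\{\|g_t\|,\mu^2\}^2},\qquad \alpha_t=\frac1{4J}\Big(\sum_{i<t}\frac{q_i}{\nu(i,t]}\Big)^{1/2},\qquad \eta_t=\max\Big\{\frac\mu2,\alpha_t\nu_t\Big\}, \tag{4}$$
$$x_t^+=\Pi(x_t-\eta_tg_t),\qquad e_t=z_t-x_t^+,\qquad q_t=\sum_{\text{blocks }[i,t+1)}\|S[i,t+1)\|^2. \tag{5}$$
The epoch ends after round $t$ if $t+1=M$ or $\|c_{t+1}-c_0\|>4$. The next epoch starts from the average of the points played in this one.

In the network, every agent runs the same $nB$ copies of this learner from a common initial point. Copy $j$ acts in the rounds $t\equiv j\pmod{nB}$. All agents play its decision and relay their labeled local gradients. By Section II-B, everyone knows their sum before that copy acts again. We call this *Algorithm 1*.

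*Remark 1:* Algorithm 1 uses $n,B,R,L,\mu$, but neither $T$ nor $\Theta_T$. Its messages are longer than those of [1]. The role of the blocks is as follows. Whenever a block ends, a potential falls by an observable amount, recorded in $q_t$. Rule (4) spends part of this amount on steps longer than the safe step $\mu/2$.

## IV. Main Results

We begin with the lower bound.

**Theorem 1:** There are absolute constants $c,\kappa_0>0$ with the following property. Let $n\ge2$, $B,T\in\mathbb N$, $R,\mu>0$, $\kappa=L/\mu\ge\kappa_0$, and $\Theta\ge0$. Then there exist a product of simplices $X$ of dimension at most $n^2B\kappa^5$, a graph sequence, and a random cost sequence drawn in advance, such that Assumptions 1–4 and $\Theta_T\le\Theta$ always hold and, for every algorithm and every $i\in\mathcal V$,
$$\mathbb E\,\mathcal E_i(T)\ge c\,\mathcal M,\qquad \mathbb E\,\mathcal R_i^d(T)\ge c\,\mu R\,\mathcal M,$$
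where $\mathcal M=\min\{RT,\ nB\kappa^2(R+\Theta)\}$.

**Theorem 2:** Under Assumptions 1–4 with $\kappa\ge2$, in every dimension and for all $i$ and $T$, Algorithm 1 satisfies
$$\mathcal E_i(T)\le192\,nB\kappa^2(R+\Theta_T),\qquad \mathcal R_i^d(T)\le C\mu R\,nB\kappa^2(R+\Theta_T)\ln^7\kappa .$$

Since $\mathcal E_i(T)\le R(T+1)$, for $n\ge2$ and $\kappa\ge\kappa_0$ the optimal dimension-free tracking error has order $\mathcal M$. When $T\ge nB\kappa^2(1+\Theta/R)$, the optimal regret has order $\mu R\mathcal M$, up to $\ln^7\kappa$. The graphs in Theorem 1 admit doubly stochastic weights, so the lower bound also applies under the assumptions of [1].

The next result shows where the square comes from.

**Proposition 1:** Under Assumptions 1–4, replace the learner in Algorithm 1 by $x_{t+1}=\Pi(x_t-g_t/(2L))$. Suppose that a) every $f^t$ is $\mu$-strongly convex on $X$, or b) $\nabla f^t(x^*(t))=0$ for every $t$. Then
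$$\mathcal E_i(T)\le4nB\kappa(R+\Theta_T).$$
In case a), also $\mathcal R_i^d(T)\le4\mu R\,nB\kappa^{3/2}(R+\Theta_T)$.

*Proof:* See Appendix E. ■

The proofs of the theorems use four lemmas. The first replaces the convex inequality $f(x)-f(w)\le\langle\nabla f(x),x-w\rangle$.

**Lemma 1:** Under Assumptions 2–4, let $f=f^t$, $w=x^*(t)$, and $x\in X\setminus\{w\}$. Put $g=\nabla f(x)$, $r=\|x-w\|$, and $\gamma=\langle g,x-w\rangle$. Then
$$f(x)-f(w)\le4\gamma+4Lr^2\min\Big\{1,\frac{L\gamma}{\|g\|^2}\Big\}. \tag{6}$$
If $\nabla f(w)=0$, then also $\|g\|^2\le L\gamma$.

*Proof:* See Appendix A. ■

Next we construct the hard costs. Let $K\ge4$ be even and $p\in\mathbb N$. Index the entries of $x\in\mathbb R^{K^2p}$ as $x[k,u]$, with $1\le k\le K^2$ and $1\le u\le p$. Let
$$X=\Big\{x\ge0:\ \sum_ux[k,u]\le1/K\ \text{ for all }k\Big\}.$$
Its diameter is at most $\sqrt2$. Given $\xi\in\{1,\dots,p\}^{K^2}$, let $w^k$ have entry $1/K$ at $[k,\xi_k]$ and zeros elsewhere. Put
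$$w=\sum_kw^k,\qquad A_k(x)=K^2\langle w^k,x\rangle .$$
For $1\le j\le K^2/4$, define
$$N_j(x)=\frac78-\frac{A_{2j-1}(x)+A_{2j}(x)}2+\frac1{64}\Big\|x-\sum_{k\le2j-2}w^k\Big\|^2,\qquad h_j(x)=\sum_{k>2j}\langle w^k,x\rangle .$$
On $X$, both $A_k$ and $h_j$ take values in $[0,1]$. Moreover, $\|\nabla A_k\|=K$, $\|\nabla h_j\|\le1$, and $h_j(w)\ge1/2$.

Fix two smooth nondecreasing functions $\varphi$ and $\omega$ on $\mathbb R$. Let $\varphi(v)=0$ for $v\le0$ and $\varphi(v)=v$ for $v\ge1/16$. Let $\omega$ be concave, equal to $u$ for $u\le1$, and constant for $u\ge2$. Define $F_j$ by
$$\Gamma(F_j(x),h_j(x))=N_j(x),\qquad \Gamma(v,h)=(2-h)v+\varphi(v)\frac{\omega(Kh)}K. \tag{7}$$
Thus $F_j$ is a perturbation, of size $O(1/K)$, of the fractional function $N_j/(2-h_j)$.

**Lemma 2:** Equation (7) defines a smooth function near $X$ with the following properties.

1. $F_j$ has both properties in Definition 1, with an absolute constant $\mu_0\in(0,1]$.
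2. $\|\nabla F_j\|\le CK$ and $\|\nabla^2F_j\|\le CK$ on $X$.
3. The minimizer of $F_j$ on $X$ is $w$.
4. $F_j=N_j/2$ near every $x\in X$ with $A_{2j}(x)<1/2$ and $h_j(x)<1/K$.

*Proof:* See Appendix B. ■

The last two lemmas concern one epoch of the learner under (2), possibly cut short by the horizon. Let $w_t$ be the minimizer in its round $t$, and put
$$r_t=\|x_t-w_t\|,\quad \gamma_t=\langle g_t,x_t-w_t\rangle,\quad \beta_t=\alpha_t^2\nu_t,\quad \pi_t=r_t^2-\|x_t^+-w_t\|^2+\beta_t .$$
Let $\Delta_t$ be the distance from $w_t$ to the minimizer in the learner's next round, or zero if there is none. With sums taken over the epoch, set
$$\rho=\|c_0-w_0\|,\qquad\theta=\sum_t\Delta_t,\qquad b=\rho+2\theta,\qquad E=2b\min\{b,5\}.$$

**Lemma 3:** In every round of the epoch,
$$r_t^2\le4\kappa^2\pi_t,\qquad \gamma_t\le\sqrt{2\pi_t}+\kappa\pi_t,\qquad \alpha_t\nu_t\gamma_t\le2\pi_t. \tag{8}$$
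Moreover,
$$\max_tr_t^2\le E,\qquad \sum_t\beta_t\le E,\qquad \sum_t\Big(\pi_t+\frac{q_t}{4J}\Big)\le E. \tag{9}$$
If the epoch ends because $\|c_{t+1}-c_0\|>4$, then $\theta\ge1$.

*Proof:* See Appendix C. ■

**Lemma 4:** In every epoch, $\sum_tr_t^2\min\{1,\nu_t\gamma_t\}\le C\kappa J^7b$.

*Proof:* See Appendix D. ■

*Proof of Theorem 1:* We describe the network and one episode of costs, and then rescale and repeat the episode.

Let $\mathcal G(t)$ be the bidirectional path $1,2,\dots,n$ when $t\equiv B-1\pmod B$, and let it have no edges between distinct agents otherwise. Assumption 1 holds. Weights $1/3$ on the edges, completed on the diagonal, are doubly stochastic. Call the first $n'=\lceil n/3\rceil$ agents *left* and the last $n'$ agents *right*. The distance between these groups is $d=n-2n'+1\ge n/6$.

Take $p=n^2BK^3$ and draw $\xi$ uniformly. An episode starts at a multiple of $B$ and has $K^2/4$ stages of $dB$ rounds each. In stage $j$, the local costs are
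$$f_i^t=\frac{F_j+A_{2j}/4}{n'}\ \ \text{(left)},\qquad f_i^t=-\frac{A_{2j}}{4n'}\ \ \text{(right)},\qquad f_i^t=0\ \ \text{(others)}. \tag{10}$$
Their sum is $F_j$, so the minimizer is $w$ throughout the episode. Their gradients and Hessians have norm at most $C_0K/n$ for an absolute constant $C_0\ge1$.

Condition on the algorithm's randomness and on everything before the episode. Consider an auxiliary run in which $F_j$ is replaced by $N_j/2$ in (10). In that run, the left costs in stage $j$ depend only on $\xi_1,\dots,\xi_{2j-1}$, and the right costs depend only on $\xi_{2j}$. Hence every decision in stage $j$ depends only on $\xi_1,\dots,\xi_{2j}$. At most $d-1$ exchanges of the stage precede any of its decisions, so the left decisions do not depend on $\xi_{2j}$ either.

If $x\in X$ does not depend on $\xi_k$, then $\mathbb EA_k(x)\le1/p$. By Markov's inequality, a decision in stage $j$ has $h_j\ge1/K$ with probability at most $K/p$. Likewise, a left decision has $A_{2j}\ge1/2$ with probability at most $2/p$. The episode has at most $n^2BK^2/4$ decisions. Thus the probability that any of these events occurs is at most
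$$\frac{n^2BK^2}4\cdot\frac{2K}p=\frac12 .$$

If none occurs, Lemma 2(4) and induction on the rounds show that the actual run equals the auxiliary run. Every decision $x$ in stage $j$ then satisfies
$$\|x-w\|\ge h_j(w)-h_j(x)\ge1/4. \tag{11}$$

Now put $\lambda=R/\sqrt2$. Replace $X$ by $\lambda X$ and each local cost $f(x)$ by $(\mu/\mu_0)\lambda^2f(x/\lambda)$. Let $K$ be the largest even integer not exceeding $\mu_0\kappa/C_0$. Then Assumptions 2–4 hold. For large $\kappa_0$ we have $K\ge4$ and $c\kappa\le K\le\kappa$. The dimension is $n^2BK^5$, and an episode lasts at least $c\,nB\kappa^2$ rounds.

Run $1+\lfloor\Theta/R\rfloor$ independent episodes, keep the last costs afterward, and truncate at time $T$. The minimizer moves only between episodes, so $\Theta_T\le\Theta$. At least $c\mathcal M/R$ rounds belong to episodes. In each of them, (11) shows that every agent is at distance at least $\lambda/4$ from the minimizer with probability at least $1/2$. This proves the first bound, and the second follows from (1). ■

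*Proof of Theorem 2:* Consider one copy of the learner under (2). By (8), (9), $E\le2b^2$, and the Cauchy–Schwarz inequality, each epoch satisfies
$$\sum_tr_t\le\sqrt{4\kappa^2ME}\le Mb/2\le32\kappa^2b. \tag{12}$$

Let $\rho'$ be the initial error of the next epoch. If the present epoch has $M$ rounds, averaging gives
$$\rho'\le b/2+\theta=\rho/2+2\theta .$$
If it ends earlier, then $\rho'\le1\le\theta$ by Lemma 3, so the same bound holds. Let $\Theta'$ be the path length seen by this copy. Summing over epochs gives $\sum\rho\le2+4\Theta'$, and therefore
$$\sum b\le6(1+\Theta'). \tag{13}$$

If $\|g_t\|\ge\mu^2$, then $\nu_t=1/\|g_t\|^2$. Otherwise (1) gives $r_t\le\|g_t\|/\mu\le\mu$. In both cases, Lemma 1 yields
$$f^t(x_t)-f^t(w_t)\le4\gamma_t+4\mu r_t+4r_t^2\min\{1,\nu_t\gamma_t\}.$$
By (8) and (9),
$$\sum_t\gamma_t\le\sqrt{2ME}+\kappa E\le C\kappa b.$$
Together with (12) and Lemma 4, this bounds the regret of an epoch by $C\kappa J^7b$.

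By (13), the copy has tracking error at most $192\kappa^2(1+\Theta')$ and regret at most $C\kappa J^7(1+\Theta')$. The triangle inequality gives $\Theta'\le\Theta_T$, and $J\le C\ln\kappa$. Summing over the $nB$ copies and undoing (2) completes the proof. ■

*Remark 2:* The analysis in [1] passes through the Lipschitz estimate, which here reads $\mathcal R_i^d(T)\le LR\,\mathcal E_i(T)$. By Theorem 1, over long horizons this route cannot give a dimension-free bound of smaller order than $\mu RnB\kappa^3(R+\Theta)$, whatever the algorithm. Inequality (6) recovers the lost factor $\kappa$, up to logarithms.

## V. An Example

For one deterministic agent that observes values and gradients, the square already appears for quadratic-over-affine costs on a cube, in dimension of order $\kappa^2$.

Let $m$ be even and $X=[-m^{-1/2},m^{-1/2}]^m$, so that $R=2$. Let $w=\xi/\sqrt m$ with $\xi\in\{-1,1\}^m$. For $j=1,\dots,m/2$, denote the agent's $j$th decision by $u^j$. Choose $\xi_j$ with $\xi_ju^j_j\le0$, and assign the cost $f=N/D$, where
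$$N(x)=-\sqrt m\,\xi_j(x_j-u_j^j)+\tfrac1{16}\|x-u^j\|^2,\qquad D(x)=3-\langle w,x-u^j\rangle\in[1,5].$$
Differentiating $Df=N$ gives
$$D\nabla f=\nabla N+fw,\qquad D\nabla^2f=\tfrac18I+\nabla f\,w^{\mathsf T}+w\nabla f^{\mathsf T}.$$
Since $|f|\le9/4$, Assumption 3 holds with $L=2\sqrt m+7$. Next, we have the identity
$$D(y)\big(f(y)-f(x)\big)=D(x)\langle\nabla f(x),y-x\rangle+\tfrac1{16}\|y-x\|^2.$$
Applying it to $(x,y)$ and then to $(y,x)$ gives Assumption 4 with $\mu=1/80$.

We have $N(w)\le-3/4$ and $D(w)\le3$, so $f(w)\le-1/4$. For each coordinate $k$, it follows that
$$\xi_kD(w)\,\partial_kf(w)\le\frac18\cdot\frac2{\sqrt m}-\frac1{4\sqrt m}=0 .$$
Thus $w$ minimizes every one of these costs.

At $u^j$, the value of $f$ is zero and its gradient is $-\sqrt m\,\xi_j/3$ times the $j$th unit vector. The choices above are therefore well defined, and the decisions do not depend on the last $m/2$ signs. Two opposite choices of those signs give minimizers at distance $\sqrt2$. For one of them, the tracking error is at least $m/(2\sqrt2)\ge c\kappa^2$, although the minimizer is fixed.

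## VI. Conclusion

We have studied smooth strongly pseudoconvex sums with strongly pseudomonotone gradients, under feedback at the decisions and with unrestricted messages. For large $\kappa$ and long horizons, the optimal dimension-free tracking error has order $nB\kappa^2(R+\Theta)$. The optimal regret is $\mu R$ times this quantity, up to a factor $O(\ln^7\kappa)$.

We have not determined whether a logarithmic factor is necessary in the regret. The optimal rates in low dimension, and with one vector per message, also remain to be found.

## Appendix

### A. Proof of Lemma 1

Let $y$ be an interior point of $X$ and let $\tau\perp\nabla f(y)$. Pseudoconvexity gives $f(y+s\tau)\ge f(y)$ for small $|s|$, so $\tau^{\mathsf T}\nabla^2f(y)\tau\ge0$. By continuity, this also holds at boundary points where the gradient is nonzero.

Put $e=(x-w)/r$. For $0<s\le r$, let $g_s$ and $H_s$ be the gradient and Hessian at $w+se$. By (1), $p_s:=\langle g_s,e\rangle\ge\mu s>0$. Define
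$$u(s)=\frac{\|g_s\|^2}{p_s},\qquad \tau_s=e-\frac{p_sg_s}{\|g_s\|^2}.$$
Then $\tau_s\perp g_s$, and
$$u'(s)=\frac{2g_s^{\mathsf T}H_se}{p_s}-\frac{\|g_s\|^2e^{\mathsf T}H_se}{p_s^2}
=\frac{g_s^{\mathsf T}H_sg_s}{\|g_s\|^2}-\frac{\|g_s\|^2}{p_s^2}\,\tau_s^{\mathsf T}H_s\tau_s\le L. \tag{14}$$
Note that $u(r)=r\|g\|^2/\gamma$.

Suppose that $L\gamma\le\|g\|^2/2$. Then (14) gives $u(s)\ge u(r)-Lr\ge u(r)/2$. Since $\|g_s\|\le\|g\|+Lr$,
$$f(x)-f(w)=\int_0^r\frac{\|g_s\|^2}{u(s)}\,ds\le\frac{2\gamma(\|g\|+Lr)^2}{\|g\|^2}\le4\gamma+\frac{4L^2r^2\gamma}{\|g\|^2},$$
which is (6). If instead $L\gamma>\|g\|^2/2$, then (6) follows from the Taylor bound $f(x)-f(w)\le\gamma+Lr^2/2$.

Finally, if $\nabla f(w)=0$, then $u(s)\le L^2s/\mu\to0$ as $s\to0$. By (14), $u(r)\le Lr$, that is, $\|g\|^2\le L\gamma$. ■

### B. Proof of Lemma 2

We drop the index $j$ from $F_j$, $N_j$, and $h_j$. For $h\in[0,1]$,
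$$1\le\Gamma_v\le C_1:=2+\sup\varphi'.$$
The derivative $\Gamma_v$ stays bounded away from zero on a slightly larger interval of $h$. By the implicit function theorem, $F$ is well defined and smooth near $X$. Since $\Gamma(0,h)=0$, we have $|F|\le|N|\le1$ on $X$.

1) Fix $x\in X$. Because $\Gamma$ is concave in $h$, the function
$$\Psi(y)=N(y)-\Gamma(F(x),h(y))$$
is $1/32$-strongly convex. It satisfies $\Psi(x)=0$ and $\nabla\Psi(x)=\Gamma_v\nabla F(x)$. By the mean value theorem, $\Psi(y)=\bar\Gamma\,(F(y)-F(x))$ for some $\bar\Gamma\in[1,C_1]$. Hence
$$\bar\Gamma\,(F(y)-F(x))\ge\Gamma_v\langle\nabla F(x),y-x\rangle+\tfrac1{64}\|y-x\|^2. \tag{15}$$
Put $\mu_0=1/(64C_1)$. If $\langle\nabla F(x),y-x\rangle\ge0$, then (15) gives $F(y)-F(x)\ge\mu_0\|y-x\|^2$. Exchanging $x$ and $y$ in (15) then gives $\langle\nabla F(y),y-x\rangle\ge\mu_0\|y-x\|^2$.

2) Differentiating (7) yields
$$\Gamma_v\nabla F=\nabla N-\Gamma_h\nabla h,$$
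$$\Gamma_v\nabla^2F=\tfrac1{32}I-\Gamma_{vv}\nabla F\nabla F^{\mathsf T}-\Gamma_{vh}(\nabla F\nabla h^{\mathsf T}+\nabla h\nabla F^{\mathsf T})-\Gamma_{hh}\nabla h\nabla h^{\mathsf T}.$$
For $|v|\le1$ and $h\in[0,1]$,
$$|\Gamma_h|\le C,\qquad|\Gamma_{vh}|\le C,\qquad|\Gamma_{vv}|\le C/K,\qquad|\Gamma_{hh}|\le CK.$$
Since $\|\nabla N\|\le K+1$ and $\|\nabla h\|\le1$, both bounds follow.

3) We have $N(w)\le-7/64$. Thus $v:=F(w)=N(w)/(2-h(w))\le-1/32$, and $\Gamma_h=-v$ at this point. Therefore
$$\Gamma_v\nabla F(w)=\Big(\frac1{32}-\frac{K^2}2\Big)(w^{2j-1}+w^{2j})+\Big(\frac1{32}+v\Big)\sum_{k>2j}w^k .$$
Both coefficients are nonpositive, and $\langle w^k,y-w\rangle\le0$ for all $y\in X$. Hence $\langle\nabla F(w),y-w\rangle\ge0$, and $w$ is the minimizer by part 1.

4) Near such a point, $N>1/8$ and $Kh<1$. For $v=N/2$, this gives $\Gamma(v,h)=(2-h)v+vh=N$. ■

### C. Proof of Lemma 3

We first prove (8), dropping the index $t$. Put $\lambda=\alpha\nu$, $d=x-x^+$, $r_+=\|x^+-w\|$, and $\delta=r^2-r_+^2$. Since $\nu\|g\|^2\le1$, we have $\lambda^2\|g\|^2\le\beta$.

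Suppose that $\eta=\lambda\ge\mu/2$. Nonexpansiveness of $\Pi$ gives $\delta\ge2\lambda\gamma-\beta$. Thus $\pi\ge2\lambda\gamma\ge\mu\gamma\ge\mu^2r^2$, which implies (8).

Otherwise $\eta=\mu/2>\lambda$. For any step size, the projection inequality gives
$$\delta\ge\|d\|^2+2\eta\langle g,x^+-w\rangle. \tag{16}$$
By (1) at $x^+$ and the Hessian bound, $\langle g,x^+-w\rangle\ge\mu r_+^2-\|d\|r_+$. As in [8], it follows that
$$\delta\ge\tfrac12(\|d\|^2+\mu^2r_+^2)\ge\tfrac14\mu^2r^2 .$$
Using (16) again,
$$\gamma=\langle g,d\rangle+\langle g,x^+-w\rangle\le\|g\|\sqrt{2\delta}+\kappa\delta .$$
Consequently, $\lambda\gamma\le\sqrt{2\beta\delta}+\delta/2\le2\pi$. Since $\delta\le\pi$, this proves (8).

Next, $\nu_t\in[1,\kappa^4]$. Comparison with an integral gives, for $-1\le i<u$,
$$\sum_{t=i+1}^u\frac{\nu_t}{\nu(i,t]}\le1+\ln(M\kappa^4)\le3J. \tag{17}$$
Exchanging the order of summation in (4), we obtain
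$$\sum_{t\le u}\beta_t\le\frac1{4J}\sum_{t\le u}q_t. \tag{18}$$

Define the potential
$$\Phi_t(w)=2\|c_t-w\|^2+\frac1{2J}\sum_{l=0}^{J-1}\|S[t_l,t)\|^2 .$$
By (3) and the Cauchy–Schwarz inequality, $\Phi_t(w)\ge\|z_t-w\|^2$.

From round $t$ to $t+1$, the vector $e_t$ is added to each partial sum, and the sums of completed blocks are reset to zero. Expanding the squares gives
$$\Phi_{t+1}(w)=\Phi_t(w)-2\langle e_t,z_t-w\rangle+\|e_t\|^2-\frac{q_t}{2J}.$$
Since $\|z_t-w_t\|\ge r_t$, we also have
$$2\langle e_t,z_t-w_t\rangle-\|e_t\|^2=\|z_t-w_t\|^2-\|x_t^+-w_t\|^2\ge\pi_t-\beta_t. \tag{19}$$

Let $\bar\rho$ be the largest of the distances $\|c_t-w_t\|$ and, for $t\ge1$, $\|c_t-w_{t-1}\|$, over the rounds of the epoch. Then $\bar\rho\ge\rho$, and the stopping rule gives $\bar\rho\le5$. Also,
$$\Phi_t(w_t)-\Phi_t(w_{t-1})\le4\bar\rho\Delta_{t-1}.$$
Telescoping with (18) and (19) shows that, for every round $u$, each of
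$$\Phi_u(w_u),\qquad\Phi_{u+1}(w_u),\qquad\sum_{t\le u}\Big(\pi_t+\frac{q_t}{4J}\Big)$$
is at most $2\rho^2+4\bar\rho\theta\le2\bar\rho b$. In particular, $2\bar\rho^2\le2\bar\rho b$. Thus $\bar\rho\le\min\{b,5\}$, and (9) follows.

Finally, if $\|c_{u+1}-c_0\|>4$, then $18\le\Phi_{u+1}(w_u)\le2b^2$. Hence $b\ge3$, and $\rho\le1$ gives $\theta\ge1$. ■

### D. Proof of Lemma 4

We cut the epoch into pieces on which $r_t$ is nearly constant. On each piece, the accumulated progress grows exponentially with $\sum\nu_t\gamma_t$ but stays bounded.

*Step 1: The pieces.* Put $\ell_t=\nu_t\gamma_t$ and $\varepsilon_t=Jq_t+\beta_t+\Delta_t$. By (9), $\sum_t\varepsilon_t\le CJ^2b$.

A piece that starts at round $a$ has *scale* $s=r_a\le1$. It ends at the first round $a'$ with $\sum_{t=a}^{a'}\varepsilon_t\ge s^2/100$, or at the last round of the epoch if there is none. The next piece starts at $a'+1$. The last piece has $s^2\le E$ by (9), so
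$$\sum_{\text{pieces}}s^2\le100\sum_t\varepsilon_t+E\le CJ^2b. \tag{20}$$

It suffices to prove that on each piece, with $I=\{a,\dots,a'-1\}$,
$$s/2\le r_t\le3s/2\quad(a\le t\le a'),\qquad\quad \sum_{t\in I}\ell_t\le C\kappa J^5. \tag{21}$$
Indeed, the piece then contributes at most $C\kappa J^5s^2$, where we use $\min\{1,\ell_{a'}\}\le1$ for its last round. The lemma follows from (20).

Claim (21) is trivial if $I$ is empty. Otherwise $s>0$ and $\sum_{t\in I}\varepsilon_t<s^2/100$.

*Step 2: Movement within a piece.* For $t\in I$, put
$$\zeta_t=\Big(2J\sum_{i=a}^tq_i\Big)^{1/2}\le s/7 .$$
We use the Rademacher–Menshov decomposition: every integer interval in $[0,M)$ is the disjoint union of its maximal blocks, at most two of each length. If the last elements of these blocks all lie in $\{a,\dots,t\}$, the Cauchy–Schwarz inequality bounds the norm of the corresponding sum by $\zeta_t$. Thus, for $a\le i\le u\le t+1$,
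$$\|S[i,u)\|\le\zeta_t,\qquad\|S[a_l,u_l)\|\le\zeta_t. \tag{22}$$
For the second bound, note that the maximal blocks of $[a_l,u_l)$ have length at least $2^l$, so none ends before $a$.

From (3),
$$z_u-z_a=-S[a,u)+\frac1{2J}\sum_lS[a_l,u_l). \tag{23}$$
Hence $\|x_u-x_a\|\le3s/14$ for $a\le u\le a'$. Also $\|w_u-w_a\|\le s/100$. This proves the first part of (21).

*Step 3: An upper bound on progress.* For $t\in I$, let $P_t=\sum_{u=a}^t\pi_u$ and $Y_t=\sum_{u=a}^t\beta_u$. By (23),
$$\sum_{u=a}^t\big(2\langle e_u,z_u-z_a\rangle-\|e_u\|^2\big)=-\|S[a,t+1)\|^2+\frac1J\sum_l\sum_{u=a}^t\langle e_u,S[a_l,u_l)\rangle. \tag{24}$$

Fix $l$. The inner sum vanishes if $t_l=a_l$. Otherwise, cut $[a_l,t+1)$ at the multiples of $2^l$, and let $Z_0,Z_1,\dots$ be the sums of $e_u$ over the parts. By (22), the inner sum equals
$$\sum_{i<j}\langle Z_i,Z_j\rangle\le\tfrac12\|S[a_l,t_l)+S[t_l,t+1)\|^2\le2\zeta_t^2 .$$
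So (24) is at most $2\zeta_t^2$.

Since $x_a^+\in X$, we have $\|z_a-x_a\|\le\|e_a\|\le\zeta_t$. Summation by parts and (22) give
$$\sum_{u=a}^t\langle e_u,z_a-w_u\rangle\le\zeta_t\Big(\|z_a-w_a\|+\sum_{u\in I}\Delta_u\Big)\le\zeta_t\Big(s+\zeta_t+\frac s{100}\Big).$$
Combining these bounds with (19), and using $Y_t\le s^2/100$, we obtain
$$P_t\le3s\zeta_t+Y_t\le s\big(3\zeta_t+\sqrt{Y_t}\big)\le s^2. \tag{25}$$

*Step 4: A lower bound on the step.* Let $V=\sum_{t\in I}\nu_t$, and fix $t\in I$ with $t>a$. Keeping only the terms $i\ge a$ in (4) gives
$$\zeta_{t-1}^2\le32J^3V\alpha_t^2 .$$

To bound $Y_{t-1}$, take $i<u<t$ with $u\ge a$, and put $i'=\max\{i,a-1\}$. Then
$$\frac{\nu(i,t]}{\nu(i,u]}\le\frac{\nu(i',t]}{\nu(i',u]}\le\frac V{\nu(i',u]} .$$
By (17),
$$Y_{t-1}=\frac1{16J^2}\sum_{i<t}q_i\sum_{u=i'+1}^{t-1}\frac{\nu_u}{\nu(i,u]}\le\frac1{16J^2}\sum_{i<t}\frac{3JVq_i}{\nu(i,t]}=3JV\alpha_t^2 .$$
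With $H=38J^{3/2}s\sqrt V$, inequality (25) now gives $P_{t-1}\le H\alpha_t/2$.

*Step 5: Exponential growth.* By (8), $\pi_t\ge\alpha_t\ell_t/2$. Step 4 therefore yields
$$P_t\ge(1+\ell_t/H)P_{t-1}\qquad(t\in I,\ t>a).$$
For all $t\in I$, we have $0\le\ell_t\le\sqrt{\nu_t}\,r_t\le H$. Also $P_a\ge s^2/(4\kappa^2)$ by (8), while $P_t\le s^2$ by (25). Since $\ln(1+y)\ge y/2$ on $[0,1]$,
$$\Sigma:=\sum_{t\in I}\ell_t\le H+2H\ln(4\kappa^2)\le3JH .$$

On the other hand, (1) and $r_t\ge s/2$ give $\Sigma\ge\mu s^2V/4$. Thus $H\le76J^{3/2}\sqrt{\kappa\Sigma}$, and so $\Sigma\le228^2\kappa J^5$. This proves (21). ■

### E. Proof of Proposition 1

Use the normalization (2) and the notation of Appendix C, now with $\eta=1/2$. For each copy, $r_{t+1}\le\|x_t^+-w_t\|+\Delta_t$. Hence the sum of $r-r_+$ over its rounds is at most $1+\Theta_T$. Also, $\delta\le2r(r-r_+)$. If $r=0$, then $r_+=0$ and the round contributes nothing, so assume that $r>0$.

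In case b), Lemma 1 gives
$$\delta\ge\gamma-\|g\|^2/4\ge3\mu r^2/4 .$$
In case a), inequality (16), smoothness, and strong convexity give
$$\delta\ge\tfrac12\|d\|^2+\tfrac\mu2r^2+f(x^+)-f(w). \tag{26}$$
In both cases, $r\le4\kappa(r-r_+)$.

In case a), (26) also gives $\|d\|\le2\sqrt\kappa\,(r-r_+)$ and $f(x^+)-f(w)\le2(r-r_+)$. Since $f(x)-f(x^+)\le\|d\|$, the regret of the round is at most $4\sqrt\kappa\,(r-r_+)$. Summing over rounds and copies, and undoing (2), proves the proposition. ■

## References

[1] K. Lu, G. Jing, and L. Wang, "Online distributed optimization with strongly pseudoconvex-sum cost functions," *IEEE Trans. Autom. Control*, vol. 65, no. 1, 2020.

[2] S. Shahrampour and A. Jadbabaie, "Distributed online optimization in dynamic environments using mirror descent," *IEEE Trans. Autom. Control*, vol. 63, no. 3, pp. 714–725, 2018.

[3] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," in *Proc. IEEE Conf. Decis. Control*, 2016.

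[4] T. Yang, L. Zhang, R. Jin, and J. Yi, "Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient," in *Proc. Int. Conf. Mach. Learn.*, 2016.

[5] Y. Zhang, R. J. Ravier, M. M. Zavlanos, and V. Tarokh, "A distributed online convex optimization algorithm with improved dynamic regret," arXiv:1911.05050, 2019.

[6] N. Eshraghi and B. Liang, "Improving dynamic regret in distributed online mirror descent using primal and dual information," arXiv:2112.03504, 2021.

[7] X. Gao, X. Li, and S. Zhang, "Online learning with non-convex losses and non-stationary regret," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2018.

[8] P. D. Khanh and P. T. Vuong, "Modified projection method for strongly pseudomonotone variational inequalities," *J. Global Optim.*, vol. 58, pp. 341–350, 2014.

[9] F. Lara, R. T. Marcavillaca, and P. T. Vuong, "Characterizations, dynamical systems and gradient methods for strongly quasiconvex functions," arXiv:2410.03534, 2024.

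[10] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas, "Gradient descent is optimal under lower restricted secant inequality and upper error bound," in *Proc. Adv. Neural Inf. Process. Syst.*, 2022.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York, NY, USA: Wiley, 1983.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. Int. Conf. Mach. Learn.*, 2017.

[13] Y. Wan, T. Wei, M. Song, and L. Zhang, "Nearly optimal regret for decentralized online convex optimization," in *Proc. Conf. Learn. Theory*, 2024.

[14] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 7, pp. 1959–1976, 2002.

[15] M. Ivgi, O. Hinder, and Y. Carmon, "DoG is SGD's best friend: A parameter-free dynamic step size schedule," in *Proc. Int. Conf. Mach. Learn.*, 2023.

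[16] A. Cutkosky, "Combining online learning guarantees," in *Proc. Conf. Learn. Theory*, 2019.

[17] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," in *Proc. Int. Conf. Mach. Learn.*, 2015.
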